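# EXACT MINIMAX BOUNDS FOR SPECTRAL FUNCTIONALS OF GAUSSIAN FIELDS WITH SPECTRAL GAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian field on $\mathbb Z^d$ is observed on dilates of a convex body. Its spectral density is square integrable and vanishes outside a set $E$, which may be the whole torus, a closed Lipschitz domain, or any symmetric compact set with null boundary satisfying a Bernstein–Markov inequality. We find the exact local asymptotic minimax risk for Fréchet differentiable functionals, without assuming that the density is positive or smooth. The constant depends on $E$ and on the shape of the window, and a geometric criterion tells when it is smaller than the classical one. For linear functionals of Sobolev smoothness greater than $d/2$, a single estimator attains the bound for all such sets $E$. Smooth non linear functionals are estimated efficiently in every dimension when $E$ is a known Lipschitz domain and the density has smoothness greater than $d/2$ on $E$.

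**Résumé.** Nous déterminons le risque minimax local asymptotique pour les fonctionnelles différentiables de la densité spectrale d'un champ gaussien observé sur des fenêtres convexes, lorsque cette densité est de carré intégrable et portée par un compact régulier. Pour les fonctionnelles linéaires assez régulières, la borne est atteinte sans connaître ce compact.

**AMS Subject Classification.** 62G05, 62G20, 62M15, 62M40.

*Keywords and phrases:* Efficient estimation, Gaussian fields, spectral gaps, tapers, Toeplitz matrices.

## 1. INTRODUCTION

In a locally asymptotically normal (LAN) experiment, the theorem of Hájek [9] and Le Cam (see [13]) bounds from below the maximal risk of every estimator near a given parameter value. Functionals of an infinite dimensional parameter are handled by applying it to one dimensional submodels. Khas'minskii and Ibragimov [12] did this for the spectral density $f$ of a Gaussian sequence, and Ludeña [14, Th. 2.1] did it for a field observed on rectangles of $\mathbb Z^d$. For a functional $\phi$ with derivative $D\phi(f)$, the resulting bound is the risk of a centered normal law with variance
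$$2(2\pi)^d\,\|fD\phi(f)\|^2. \tag{1.1}$$
In [14] the density is bounded away from zero. For $d=1$, Ginovyan [7] allowed certain zeros, and LAN is known for many families with power singularities (see Chong and Mies [5]). The bounds of this kind that we know in the literature concern almost everywhere positive densities and lead to the constant (1.1).

We consider the model of all square integrable spectral densities vanishing outside a sufficiently regular set $E$, with observations on dilates of a convex body. We show that the exact constant is obtained by inserting a weight $1/\rho_E\le1$ in the integral (1.1). When $E$ is the whole torus the weight is one. In that case we obtain the bound of [14] at every square integrable density and on neighborhoods shrinking at the parametric rate. For Fréchet differentiable functionals we also obtain a matching upper bound in every dimension.

When the spectrum has a gap, the constant may be much smaller. For $d=1$, gaps are known to make the prediction error exponentially small (Rosenblatt [16], Babayan *et al.* [1]). Their effect on estimation turns out to depend, for $d\ge2$, on the shape of the window. With rectangles, a gap helps only at those frequencies from which it can be reached along a coordinate direction. With balls, it helps at all frequencies.

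The lower bound rests on a trace inequality for Toeplitz matrices and their inverses. For almost everywhere positive symbols and rectangular windows such traces are described by Serra-Capizzano [17]. In general they are related to Christoffel functions, whose weak limits are equilibrium measures (Simon [18], Berman *et al.* [2]). The closest analytic work is that of Huang [11], who shows that algebraic polynomials on convex bodies behave locally like a Paley–Wiener space with a spectrum depending on the point. Our bodies $Q(x)$ are trigonometric counterparts of these local spectra, and Lemmas 5.3 and 3.2 below correspond to Lemma 2.1 and Theorem 2.6 of [11]. Since our sets need not be convex and our weights may be irregular, we give direct proofs.

To attain the bound we use tapered periodograms, the remedy of Dahlhaus and Künsch [6] for the edge effect found by Guyon [8]. Our tapers superoscillate in the sense of Berry [3]. On $E$ they behave like tapers for a larger window, at the price of being very large in the gap. The data reveal whether such a taper can be used safely, so for smooth linear functionals $E$ need not be known. The gain does require a true gap, and the construction is an asymptotic one, with no claim about moderate samples.

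Section 2 states the minimax theorem and the geometric criterion. Sections 3 and 4 treat linear and non linear functionals. All proofs are in Section 5.

## 2. LOWER BOUNDS

Let $\mathcal T=\mathbb R^d/2\pi\mathbb Z^d$, with Lebesgue measure, and let $|x|$ be the distance from $x\in\mathcal T$ to $0$. We write $\|\cdot\|$ for the norm of $L^2(\mathcal T)$, $\|\cdot\|_E$ for the supremum norm on a set $E$, and $H^s$ for the $L^2$ Sobolev space on $\mathcal T$. Under the spectral density $g$, the field $(X_k)_{k\in\mathbb Z^d}$ is real, centered and Gaussian, with
$$\mathbb E_gX_kX_l=\int_{\mathcal T}e^{i\langle k-l,x\rangle}g(x)\,dx.$$

Fix a compact convex set $P\subset\mathbb R^d$ with $0$ in its interior. We observe $X$ on sets $L_n\subset\mathbb Z^d$ such that, for every $\varepsilon>0$ and all large $n$,
$$(1-\varepsilon)nP\cap\mathbb Z^d\subset L_n\subset(1+\varepsilon)nP. \tag{2.1}$$
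The index $n$ may be restricted to a subsequence. Put $N=|L_n|\sim n^d|P|$, and let $T_n(g)$ be the matrix $(\int e^{i\langle k-l,x\rangle}g\,dx)_{k,l\in L_n}$.

For real $t>0$, let $\mathcal P_t$ be the space of complex trigonometric polynomials with frequencies in $tP\cap\mathbb Z^d$. By convexity, $\mathcal P_t\mathcal P_{t'}\subset\mathcal P_{t+t'}$. A non empty compact set $E=-E\subset\mathcal T$ is called *admissible* if $|\partial E|=0$ and if for every $\varepsilon>0$ there are $\delta,C>0$ such that
$$|p(x+z)|\le Ce^{\varepsilon t}\|p\|_{L^2(E)}\qquad(t>0,\ p\in\mathcal P_t,\ x\in E,\ z\in\mathbb C^d,\ |z|\le\delta). \tag{2.2}$$
This is a condition of Bernstein–Markov type. By Lemma 5.1, both requirements hold if each point of $E$ is the vertex of a solid truncated cone contained in $E$. This covers $\mathcal T$ and all symmetric finite unions of closed Lipschitz domains.

Let $\Omega$ be the interior of $E$, and let $\mathcal F_E$ be the set of all even non negative $g\in L^2(\mathcal T)$ that vanish outside $E$.

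We say that a non zero $p\in\mathcal P_t$ *peaks* at $x\in\Omega$ if $|p(x)|=\|p\|_E$. Then $x$ is a critical point of $|p|$, so
$$\xi=\frac{\nabla p(x)}{it\,p(x)}$$
is a real vector, which we call a *peak frequency* at $x$. Let $Q(x)$ be the closure of the set of all peak frequencies at $x$, as $t$ and $p$ vary, and put
$$\rho_E(x)=|Q(x)|/|P|. \tag{2.3}$$
By Lemma 5.2, $Q(x)$ is a convex body containing $P$, and $\rho_E$ is even, continuous and at least $1$ on $\Omega$.

Let $\phi$ be a real functional defined on $\mathcal F_E$ near $f$. We consider the expansion
$$\phi(g)-\phi(f)=\int D\phi(f)(g-f)+o(\|g-f\|),\qquad g\to f\text{ in }\mathcal F_E, \tag{2.4}$$
where $D\phi(f)\in L^2(\mathcal T)$ is even, and we set
$$\sigma_E^2=2(2\pi)^d\int_\Omega\frac{(fD\phi(f))^2}{\rho_E}\,dx. \tag{2.5}$$

Let $W$ be the class of even functions $w:\mathbb R\to[0,\infty)$ that vanish at $0$ and are non decreasing on $\mathbb R^+$. Let $W_0\subset W$ consist of those with at most polynomial growth. Define
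$$\Delta_n(R)=\inf_{\phi_n}\ \sup_{g\in\mathcal F_E,\ \|g-f\|\le RN^{-1/2}}\mathbb E_g\,w\big(N^{1/2}(\phi_n-\phi(g))\big),$$
where the infimum is over all estimators, possibly randomized. Throughout, $Z$ is a standard normal variable, and $\mathbb Ew(\sigma_EZ)$ means $\sup w$ if $\sigma_E=\infty$.

**Theorem 2.1.** *Assume (2.1). Let $E$ be admissible, $f\in\mathcal F_E$ and $w\in W$.*

*(a) Suppose that (2.4) holds whenever $g-f$ is restricted to a finite dimensional subspace. Then*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\Delta_n(R)\ge\mathbb Ew(\sigma_EZ). \tag{2.6}$$
*If $f$ is bounded away from zero on $E$, one dimensional subspaces (Gateaux differentiability) suffice.*

*(b) Suppose that (2.4) holds without restriction and that $0<\sigma_E<\infty$. Then $\limsup_n\Delta_n(R)\le\mathbb Ew(\sigma_EZ)$ for every $R$. In particular, (2.6) is an equality.*

To compare (2.5) with (1.1), call a unit vector $\nu$ a *regular normal* of $P$ if it is the outer normal at a boundary point where $P$ has only one supporting hyperplane.

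**Theorem 2.2.** *Let $E$ be admissible and $x\in\Omega$. Then $\rho_E(x)=1$ if and only if, for every regular normal $\nu$ of $P$, the line $x+\mathbb R\nu$ (modulo $2\pi$) is contained in $E$.*

In particular $\rho_{\mathcal T}=1$, and $\sigma^2_{\mathcal T}$ is (1.1). Theorem 2.1 of [14] then follows from part (a) of Theorem 2.1. Indeed, it concerns balls of fixed radius, which eventually contain ours. Moreover, every sequence of growing rectangles with comparable sides has a subsequence satisfying (2.1) after translation.

If $P$ is a box, its regular normals are the coordinate directions. If $P$ has a $C^1$ boundary, all directions are regular. Since some lines are dense in $\mathcal T$, we then have $\rho_E>1$ throughout $\Omega$ whenever $E\ne\mathcal T$. For instance, let $d=2$ and let the gap be a small disc. For square windows, $\rho_E>1$ exactly on the horizontal and vertical strips through the disc. For circular windows, $\rho_E>1$ everywhere on $\Omega$.

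**Example 2.3.** Let $E=[-\alpha,\alpha]^d$, with $0<\alpha<\pi$, and $P=[-1,1]^d$. Then
$$\rho_E(x)=\prod_{j=1}^d\varrho_\alpha(x_j),\qquad\varrho_\alpha(y)=\frac{\cos(y/2)}{\sqrt{\sin^2(\alpha/2)-\sin^2(y/2)}}. \tag{2.7}$$
For the variance $\phi(g)=\int g$, at a density which is constant on $E$,
$$\sigma_E^2/\sigma_{\mathcal T}^2=\big(\pi(1-\cos(\alpha/2))/\alpha\big)^d.$$
For $\alpha=\pi/2$ this ratio is $(2-\sqrt2)^d$, about $0.34$ for $d=2$ and $0.20$ for $d=3$.

The next lemma bounds the Fisher information of the submodels used in the proof of Theorem 2.1.

**Lemma 2.4.** *Let $E$ be admissible. Let $f_n\in\mathcal F_E$ satisfy $\sup_n\int f_n<\infty$ and $\operatorname{ess\,inf}_Ef_n\ge e^{-o(n)}$. For every real even $h\in C_c(\Omega)$,*
$$\limsup_{n\to\infty}\frac1N\operatorname{Tr}\big[(T_n(f_n)^{-1}T_n(hf_n))^2\big]\le\frac1{(2\pi)^d}\int_\Omega h^2\rho_E\,dx.$$

## 3. ESTIMATION OF LINEAR FUNCTIONALS

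Fix $s>d/2$ and let $\phi(g)=\int\psi g$, where $\psi\in H^s$ is real and even. We construct an estimator that depends neither on $f$ nor on $E$. For $p=\sum_kc_ke^{i\langle k,\cdot\rangle}$, write $X(p)=\sum_kc_kX_k$, so that $\mathbb E_g|X(p)|^2=\int|p|^2g$. We describe data tapers through their Fourier transforms.

**Definition 3.1.** A sequence $q=(q_n)$ of functions on $\mathcal T$ is *localized on* $U\subset\mathcal T$ if, for every $M$,
$$\sup_n\sup_{x\in U}(1+n|x|)^M|q_n(x)|<\infty.$$
It is a *taper* if it is localized on some neighborhood of $0$, if $q_n\in\mathcal P_{(1-\eta)n}$ for some $\eta>0$, and if
$$q_n(u/n)\to\int H(\xi)e^{i\langle\xi,u\rangle}d\xi\qquad(u\in\mathbb R^d)$$
for a non zero $H\in C_c^\infty(\mathbb R^d)$, called its *profile*. Its *cost* is
$$c(q)=|P|\int|H|^4\Big/\Big(\int|H|^2\Big)^2.$$

For non zero $H\in C_c^\infty(\operatorname{int}P)$, Poisson summation shows that
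$$q_n(x)=n^{-d}\sum_kH(k/n)e^{i\langle k,x\rangle} \tag{3.1}$$
is a taper with profile $H$, localized on all of $\mathcal T$. These are the ordinary tapers, and their cost is at least one. The cost can be lowered if localization is required only on a smaller set.

**Lemma 3.2.** *Let $E$ be admissible and $x_0\in\Omega$. Every non zero $H\in C_c^\infty(\operatorname{int}Q(x_0))$ is the profile of a taper localized on the difference set $E-B(x_0,\delta)$, for some $\delta>0$. The cost of such a taper can be made arbitrarily close to $1/\rho_E(x_0)$.*

**A list of tapers.** Let $q^0$ be a taper of the form (3.1). Consider the countably many pairs $(U,c)$ in which $c$ is rational and $U\ni0$ is a finite union of open balls with rational centers and radii. For each pair choose a taper localized on $U$ with cost at most $c$, if there is one. Enumerate the chosen tapers as $q^1,q^2,\dots$ This list depends only on $P$.

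**Periodograms.** For a taper $q$, put $D_n=\{|x|\le n^{-1/2}\}$ and
$$\Theta_n=\int_{D_n}|q_n|^2,\qquad\tilde q_n=\Theta_n^{-1/2}q_n1_{D_n},\qquad I_n^q(\lambda)=\Theta_n^{-1}|X(q_n(\cdot-\lambda))|^2.$$
Let $B_n^q$ be convolution with the probability density $|\tilde q_n|^2$. We reduce the bias by the usual iteration ("twicing"), setting
$$R_n^q=\sum_{k=0}^{\ell-1}(\mathrm{Id}-B_n^q)^k,\qquad\ell=\lceil s\rceil.$$

For each integer $m$, fix a smooth partition of unity $\chi_1,\dots,\chi_J$ on $\mathcal T$, where $J=J_m$ and $\chi_j$ is supported in an open ball $O_j$ of radius $1/m$. For $\mathbf i=(i_1,\dots,i_J)\in\{0,\dots,m\}^J$ define
$$S_n^{\mathbf i}(\psi)=\sum_{j=1}^J\int\alpha_j(\lambda)\,I_n^{q^{i_j}}(\lambda)\,d\lambda,\qquad\alpha_j=R_n^{q^{i_j}}(\chi_j\psi). \tag{3.2}$$

**Selection.** Let $r(x)=\prod_{j=1}^d\cos^2(x_j/2)$ and $\beta_n=(n(1-r))^{3d}$. The leakage of $q^i$ over $O_j$ is measured by
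$$\Lambda_{ij}=n^d\int_{O_j}\big|X\big((\beta_nq_n^i)(\cdot-\lambda)\big)\big|^2d\lambda.$$
For fixed $m$ and large $n$, all these statistics involve only observations in $L_n$.

Let $\tau$ be uniform on $[2d,2d+1]$ and independent of $X$. Let $\hat\imath_j$ be the first index minimizing $c(q^i)$ over
$$\{0\}\cup\{1\le i\le m:\Lambda_{ij}\le n^{-\tau}\}. \tag{3.3}$$
Finally, take $m=m(n)$. Our estimator $S_n(\psi)$ is the point nearest to $S_n^{\hat{\mathbf i}}(\psi)$ in the interval with center $S_n^{\mathbf 0}(\psi)$ and half length $N^{-1/2}\log\log n$.

**Theorem 3.3.** *Assume (2.1) and let $s>d/2$. There is a sequence $m(n)\to\infty$ with the following property. For every real even $\psi\in H^s$, every admissible $E$, every $f\in\mathcal F_E$ with $\|f\psi\|>0$ and every $w\in W_0$,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{g\in\mathcal F_E,\ \|g-f\|\le\delta}\mathbb E_g\,w\Big(N^{1/2}\Big(S_n(\psi)-\int\psi g\Big)\Big)=\mathbb Ew(\sigma_EZ),$$
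*where $\sigma_E$ is given by (2.5) with $D\phi(f)=\psi$.*

The case $E=\mathcal T$ is included. Thus $S_n$ improves on (1.1) wherever $\sigma_E<\sigma_{\mathcal T}$, and at these same densities it remains locally asymptotically minimax in the unrestricted model. Unlike the superefficiency of the Hodges estimator, the improvement does not increase the local maximal risk.

## 4. NON LINEAR FUNCTIONALS

In this section $E$ is known, and it is either $\mathcal T$ or the closure of a symmetric open set with Lipschitz boundary. Let $H^s(E)$ be the space of restrictions to $E$ of functions in $H^s$, with the quotient norm. Stein's extension theorem [19, Ch. VI] and interpolation give a linear extension operator $\mathcal E$ which is bounded from $L^2(E)$ to $L^2(\mathcal T)$ and from $H^s(E)$ to $H^s$. After symmetrization, it maps even functions to even functions.

Let $s>d/2$, and let $\mathcal G\subset\mathcal F_E\cap H^s(E)$ be bounded and relatively open for the $H^s(E)$ norm. Its elements may have zeros in $E$ and jumps across $\partial E$. We assume that $\phi:\mathcal G\to\mathbb R$ has even derivatives such that, for all $g,g'\in\mathcal G$,
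$$\|D\phi(g)\|_{H^s(E)}\le C,\qquad\|D\phi(g)-D\phi(g')\|_{L^2(E)}\le C\|g-g'\|, \tag{4.1}$$
$$\Big|\phi(g')-\phi(g)-\int_ED\phi(g)(g'-g)\Big|\le C\|g'-g\|^2. \tag{4.2}$$

Let $e_k$, $k\in\mathbb Z^d/\pm$, be the functions $\cos\langle k,\cdot\rangle$ normalized in $L^2$. Choose $K=n^\zeta$ with $d/(4s)<\zeta<1/2$. Let $\Pi$ be the projection on the span of $\{e_k:|k|\le K\}$, and put
$$\hat g=\sum_{|k|\le K}S_n^{\mathbf 0}(e_k)e_k.$$
In a fixed $L^2$ dense sequence of $\mathcal G$, let $\tilde g$ be the first term for which $\|\Pi\tilde g-\hat g\|$ is within $1/N$ of its infimum over $\mathcal G$. As in [12, 14], we correct the plug-in estimator by a linear term. With $\psi_g=\mathcal ED\phi(g)$, define
$$\phi_n=\phi(\tilde g)+S_n(\psi_{\tilde g})-\int\psi_{\tilde g}\,\tilde g.$$

**Theorem 4.1.** *Assume (2.1), and let $E$, $\mathcal G$ and $\phi$ be as above. For every $d\ge1$, every $f\in\mathcal G$ with $\sigma_E>0$ and every $w\in W_0$,*
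$$\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{g\in\mathcal G,\ \|g-f\|\le\delta}\mathbb E_g\,w\big(N^{1/2}(\phi_n-\phi(g))\big)=\mathbb Ew(\sigma_EZ).$$
*No sequence of estimators gives a smaller value.*

The corresponding construction in [14] is limited to $d\le3$ and has asymptotic variance (1.1).

**Corollary 4.2.** *Let $\mathcal G=\{g\in\mathcal F_E:\|g\|_{H^s(E)}<M,\ \min_Eg>c\}$, with $c>0$. The Burg and Shannon entropies $\int_E\log g$ and $\int_Eg\log g$ satisfy (4.1) and (4.2). Theorem 4.1 therefore applies to them, with $\sigma_E^2$ respectively equal to*
$$2(2\pi)^d\int_\Omega\frac{dx}{\rho_E}\qquad\text{and}\qquad2(2\pi)^d\int_\Omega\frac{f^2(1+\log f)^2}{\rho_E}\,dx.$$

## 5. PROOFS

We write $A^*(y)=\max_{\xi\in A}\langle\xi,y\rangle$ for the support function of a convex body $A$. The polynomial $r$ of Section 3 belongs to $\mathcal P_\kappa$ for some $\kappa>0$, and
$$r(0)=1,\qquad0\le r(x)\le e^{-|x|^2/4},\qquad1-r(x)\asymp|x|^2.$$
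Applying (2.2) to $p^j$ and letting $j\to\infty$, we find for each $\varepsilon>0$ a $\delta(\varepsilon)>0$ such that
$$|p(x+z)|\le e^{\varepsilon t}\|p\|_E\qquad(p\in\mathcal P_t,\ x\in E,\ z\in\mathbb C^d,\ |z|\le\delta(\varepsilon)). \tag{5.1}$$

**Lemma 5.1.** *Let $E=-E$ be non empty and compact, and suppose that each of its points is the vertex of a solid truncated cone contained in $E$. Then $E$ is admissible.*

**Proof of Lemma 5.1:** The set $\Omega$ has positive lower density at every point of $\partial E$. Hence $\partial E$ has no Lebesgue density point, and $|\partial E|=0$.

Fix $x\in E$ and $\varepsilon>0$. Near $x$ use the holomorphic coordinates $u_j=\tan((y_j-x_j)/2)$. If $p(y)$ has degree at most $k$ in each variable, then $p\prod_j(1+u_j^2)^k$ is an algebraic polynomial in $u$ of degree at most $2dk$. In these coordinates, $E$ contains a non degenerate parallelepiped with vertex $0$. Take it so small that $e^{-\varepsilon}<|\prod_j(1+u_j^2)|<e^\varepsilon$ on a complex neighborhood of it.

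Expand the algebraic polynomial in products of Legendre polynomials adapted to the parallelepiped. The Legendre polynomial of degree $j$ has squared norm $2/(2j+1)$, and at $z\in\mathbb C$ its modulus is at most $\max_\pm|z\pm\sqrt{z^2-1}|^j$. It follows that $|p|\le Ce^{3\varepsilon k}\|p\|_{L^2(E)}$ on a complex neighborhood of $x$, where neither $C$ nor the neighborhood depends on $p$ or $k$. For $p\in\mathcal P_t$ we may take $k\le t\max_P|\xi|$, so a finite covering of $E$ gives (2.2). ∎

**Lemma 5.2.** *Let $E$ be admissible. For $x\in\Omega$, $Q(x)$ is a convex body containing $P$, and $Q(-x)=Q(x)$. Given $\gamma>0$, each $x_0\in\Omega$ has a neighborhood in which $Q(x)\subset(1+\gamma)Q(x')$ for all $x,x'$.*

**Proof of Lemma 5.2:** Exponentials peak everywhere, so $P\subset Q(x)$. If $p\in\mathcal P_t$ and $p'\in\mathcal P_{t'}$ peak at $x$ with frequencies $\xi$ and $\xi'$, then $p^jp'^{\,l}$ peaks at $x$ with frequency $(jt\xi+lt'\xi')/(jt+lt')$. Hence $Q(x)$ is convex. Replacing $p$ by $\overline{p(-\cdot)}$ gives the symmetry.

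For boundedness we use Videnskii's inequality [4, Sect. 5.1]: a real trigonometric polynomial $u$ of one variable and of degree at most $k$ satisfies
$$|u'(y)|\le k\,\varrho_\alpha(y)\max_{[-\alpha,\alpha]}|u|,\qquad|y|<\alpha<\pi. \tag{5.2}$$
It suffices to apply this to $\operatorname{Im}(p/p(x))$ on short coordinate segments centered at $x$.

For the last assertion, let $\bar B(x_0,2a)\subset\Omega$, and let $x,x'\in B(x_0,a)$ satisfy $|x-x'|\le\delta(\varepsilon)$. Suppose that $p\in\mathcal P_t$ peaks at $x$ with frequency $\xi$, and that $\|p\|_E=1$. Consider
$$y\mapsto p(y+x-x')^j\,r(y-x')^l,\qquad l=\lceil4\varepsilon tj/a^2\rceil.$$
Its modulus is at most $1$ for $|y-x'|\le a$, because then $y+x-x'\in E$. On the rest of $E$ it is at most $e^{\varepsilon tj-la^2/4}\le1$, by (5.1). So this polynomial peaks at $x'$, with frequency $\xi tj/(tj+\kappa l)$. Letting $j\to\infty$ gives $Q(x)\subset(1+4\kappa\varepsilon/a^2)Q(x')$, and $\varepsilon$ is arbitrary. ∎

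**Lemma 5.3.** *Let $E$ be admissible, $x_0\in\Omega$, $\gamma>0$ and $Q=(1+\gamma)Q(x_0)$. There is $\delta>0$ such that*
$$|p(x-iy)|\le e^{tQ^*(y)}\|p\|_E$$
*for all $t>0$, all $p\in\mathcal P_t$ and all real $x,y$ with $|x-x_0|\le\delta$ and $|y|\le\delta$.*

**Proof of Lemma 5.3:** Choose $a$ such that $\bar B(x_0,2a)\subset\Omega$ and $Q(u)\subset(1+\gamma/2)Q(x_0)$ on this ball. Then choose $\varepsilon$ such that
$$(1+\gamma/2)(1+8\kappa\varepsilon/a^2)<1+\gamma, \tag{5.3}$$
and let $\delta=\min(a,\delta(\varepsilon))$. We may assume $\|p\|_E=1$ and $y\ne0$. Replacing $p$ by a power, we may also assume that $l=\lceil4\varepsilon t/a^2\rceil$ is at most $8\varepsilon t/a^2$. On $E\times[0,1]$ consider
$$F(u,\theta)=|p(u-i\theta y)|\,r(u-x)^l\,e^{-\theta tQ^*(y)}.$$
The lemma asserts that $F(x,1)\le1$.

Suppose that $F$ has a maximum greater than $1$, at $(u,\theta)$. Then $\theta>0$, and (5.1) forces $|u-x|<a$. The polynomial $p(\cdot-i\theta y)r(\cdot-x)^l\in\mathcal P_{t+\kappa l}$ peaks at $u$. Since $r$ is real,
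$$\operatorname{Im}(\nabla p/p)(u-i\theta y)=(t+\kappa l)\xi\quad\text{for some }\xi\in Q(u).$$
By (5.3),
$$\partial_\theta\log F(u,\theta)=(t+\kappa l)\langle\xi,y\rangle-tQ^*(y)<0.$$
This is impossible at a maximum with $\theta>0$. ∎

**Proof of Lemma 2.4:** Let $V_n\subset L^2(f_n\,dx)$ be the span of the exponentials with frequencies in $L_n$. For an orthonormal basis $(u_j)$ of $V_n$, put $K_n=\sum_j|u_j|^2$. This function does not depend on the basis. The matrix $T_n(f_n)^{-1}T_n(hf_n)$ represents the compression to $V_n$ of multiplication by $h$. Hence
$$\operatorname{Tr}\big[(T_n(f_n)^{-1}T_n(hf_n))^2\big]\le\sum_j\int|hu_j|^2f_n=\int h^2K_nf_n. \tag{5.4}$$
We bound the mass of $K_nf_n$ on small cubes by counting dimensions.

Take $x_0,\gamma,Q,\delta$ as in Lemma 5.3, with $\delta$ so small that $\rho_E(x_0)\le(1+\gamma)\rho_E$ on $B(x_0,\delta)$. Let $\mathcal C$ be a cube whose concentric $(1+\gamma)$-dilate $\mathcal C'$, of side $b$, lies in this ball. Put $t=(1+\gamma)n$, so that $V_n\subset\mathcal P_t$ for large $n$.

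For each integer $M\ge1$ there is $\chi\in C_c^\infty(\operatorname{int}\mathcal C')$, equal to $1$ on $\mathcal C$, such that
$$|\partial_v^j\chi|\le(C_0M)^j\qquad(0\le j\le M+1,\ |v|=1),$$
with $C_0$ independent of $M$. This is the cutoff of Ehrenpreis, obtained by convolving an indicator function with $M+1$ bumps of width proportional to $1/M$ (see [10, Sect. 1.4]).

Let $p\in\mathcal P_t$, with $\|p\|_E=1$. Expand $\chi p$ in a Fourier series on $\mathcal C'$, with coefficients $c_k$, $k\in(2\pi/b)\mathbb Z^d$. If $k\notin(1+\gamma)tQ$, then
$$D:=\operatorname{dist}(k,tQ)\ge c_1(t+|k|)$$
for a constant $c_1>0$, since $Q$ is bounded and contains a ball around $0$. Choose a unit vector $v$ with $\langle k,v\rangle-tQ^*(v)=D$, and let $G(z)=p(z)e^{-i\langle k,z\rangle}$. Lemma 5.3 gives $|G(x-i\theta v)|\le e^{-\theta D}$ for $x\in\mathcal C'$ and $0\le\theta\le\delta$. Define
$$F(\theta)=\frac1{|\mathcal C'|}\int\sum_{j=0}^M\frac{(-i\theta)^j}{j!}\,\partial_v^j\chi(x)\,G(x-i\theta v)\,dx.$$
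Then $F(0)=c_k$. After an integration by parts the sum defining $F'$ telescopes, leaving
$$F'(\theta)=\frac{i(-i\theta)^M}{M!\,|\mathcal C'|}\int\partial_v^{M+1}\chi(x)\,G(x-i\theta v)\,dx.$$
Therefore
$$|c_k|\le|F(\delta)|+\int_0^\delta|F'|\le e^{\delta(C_0M-D)}+(C_0M/D)^{M+1}.$$
With $M=\lfloor c_1t/(2C_0)\rfloor$, this is at most $e^{-\delta D/2}+(2+2|k|/t)^{-M-1}$. The sum of these bounds over $k\notin(1+\gamma)tQ$ is $O(e^{-cn})$, for some $c>0$.

Let $V_n'$ be the subspace of those $p\in V_n$ for which $c_k=0$ for all $k\in(1+\gamma)tQ$. Counting lattice points, its codimension is at most
$$(1+o(1))(1+\gamma)^{4d}(2\pi)^{-d}|\mathcal C|\,\rho_E(x_0)\,N.$$
For $p\in V_n'$ we have shown that $\sup_{\mathcal C}|p|\le Ce^{-cn}\|p\|_E$. By (2.2) and the lower bound on $f_n$, we also have $\|p\|_E^2\le e^{o(n)}\int|p|^2f_n$. Since $\int f_n$ is bounded,
$$\int_{\mathcal C}|p|^2f_n\le o(1)\int|p|^2f_n\quad\text{uniformly on }V_n'.$$
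Now complete an orthonormal basis of $V_n'$ to one of $V_n$. Each additional vector contributes at most $1$ to $\int_{\mathcal C}K_nf_n$. Hence
$$\limsup_n\frac1N\int_{\mathcal C}K_nf_n\le(1+\gamma)^{4d+1}(2\pi)^{-d}\int_{\mathcal C}\rho_E.$$
By compactness, this applies to all cubes of a sufficiently fine grid that meet the support of $h$. Multiply by $\max_{\mathcal C}h^2$ and sum over these cubes. Then let the mesh, and afterwards $\gamma$, tend to zero, and use (5.4). ∎

**Proof of Theorem 2.1(a):** We use the Hájek–Le Cam theorem [13, Sect. 6.6] in the following form. Suppose that, for each real $\theta$, the log likelihood ratio of $P_{n,\theta}$ to $P_{n,0}$ is $\theta U_n-\theta^2\Gamma/2+o_P(1)$, where $\Gamma>0$ and $U_n$ converges in law to $\mathcal N(0,\Gamma)$ under $P_{n,0}$. Then, for bounded continuous $w\in W$,
$$\lim_{A\to\infty}\liminf_n\inf_{\hat\theta}\sup_{|\theta|\le A}\mathbb E_{n,\theta}\,w(\hat\theta-\theta)\ge\mathbb Ew(\Gamma^{-1/2}Z), \tag{5.5}$$
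randomized estimators being allowed.

We may assume $\sigma_E>0$. We may also assume that $w$ is bounded and Lipschitz, since any $w\in W$ is, outside a countable set, the increasing limit of such minorants in $W$.

Take an even $h\in C_c^\infty(\Omega)$ with $b=\int hfD\phi(f)\ne0$. Put $f_n=f$ if $f$ is bounded away from zero on $E$, and $f_n=f+N^{-1}1_E$ otherwise. Consider
$$g_{n,\theta}=f_n(1+\theta N^{-1/2}h),\qquad|\theta|\le A. \tag{5.6}$$
For $R>A\|fh\|$ and large $n$, these densities belong to the ball defining $\Delta_n(R)$. The differences $g_{n,\theta}-f$ lie in the span of $fh$, $h$ and $1_E$, and they are multiples of $fh$ if $f_n=f$. Hence, uniformly for $|\theta|\le A$,
$$N^{1/2}(\phi(g_{n,\theta})-\phi(f))\to b\theta. \tag{5.7}$$

Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $T_n(f_n)^{-1}T_n(hf_n)$. They satisfy $|\mu_j|\le\|h\|_\infty$. An invertible linear map, independent of $\theta$, turns the observations into independent variables $Y_j\sim\mathcal N(0,1+\theta N^{-1/2}\mu_j)$. By Taylor's formula, the log likelihood ratio is
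$$\frac\theta{2\sqrt N}\sum_j\mu_j(Y_j^2-1)-\frac{\theta^2}2\Gamma_n+o_P(1),\qquad\Gamma_n=\frac1{2N}\sum_j\mu_j^2.$$
Lemma 2.4 gives
$$\limsup_n\Gamma_n\le\Gamma:=\tfrac12(2\pi)^{-d}\int h^2\rho_E.$$
Add an independent observation with law $\mathcal N(\theta(\Gamma-\Gamma_n)_+^{1/2},1)$, which can only lower the minimax risk. By Lyapunov's theorem, the enlarged experiment is LAN with information $\Gamma$. From (5.5) and (5.7), the left side of (2.6) is at least $\mathbb Ew(b\Gamma^{-1/2}Z)$.

Finally,
$$\frac{b^2}\Gamma=2(2\pi)^d\,\frac{(\int hfD\phi(f))^2}{\int h^2\rho_E}.$$
By duality in $L^2(\Omega,\rho_E\,dx)$, the supremum of this ratio over $h$ is $\sigma_E^2$, whether finite or not. ∎

**Proof of Theorem 2.2:** Suppose first that $x+\mathbb R\nu\subset E$. Let $p\in\mathcal P_t$ peak at $x$ with frequency $\xi$, and let $p(x)=1$. The function $z\mapsto p(x+z\nu)e^{-itP^*(\nu)z}$ is an exponential sum with non positive frequencies. It is therefore bounded in the lower half plane, and its modulus is at most $1$ on the real axis. By the Phragmén–Lindelöf principle,
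$$|p(x-iy\nu)|\le e^{tP^*(\nu)y}\qquad(y\ge0).$$
Differentiating at $y=0$ gives $\langle\xi,\nu\rangle\le P^*(\nu)$. A convex body is the intersection of its supporting half spaces with regular normals [15, Th. 18.8]. So the condition of the theorem implies $Q(x)=P$.

Conversely, suppose that $\nu$ is a regular normal, at a point $\xi_0\in\partial P$, and that $x+\mathbb R\nu\not\subset E$. The symmetry of $E$ will not be used, so we translate and take $x=0$. There is a real trigonometric polynomial $\omega$ such that
$$\omega\le-\tfrac12\ \text{ on }E,\qquad\int_{\mathbb R}(1-r(z\nu))\,\omega(z\nu)\,\frac{dz}{z^2}>0.$$
Indeed, $(1-r(z\nu))/z^2$ is integrable and almost everywhere positive, so it suffices to approximate $-1+A\operatorname{dist}(\cdot,E)$ uniformly, with $A$ large. Write $(1-r)\omega=\sum_kb_ke^{i\langle k,\cdot\rangle}$, so that $\sum b_k=0$, and put
$$u(y)=\sum_{\langle k,\nu\rangle=0}b_k(e^{i\langle k,y\rangle}-1)+2\sum_{\langle k,\nu\rangle<0}b_k(e^{i\langle k,y\rangle}-1).$$
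Then $\operatorname{Re}u=(1-r)\omega\le-c|y|^2$ on $E$, and $|u(y)|\le C|y|$. Using the identity $\pi|a|=\int(1-\cos az)z^{-2}dz$, we find
$$\operatorname{Im}\partial_\nu u(0)=-\sum_k|\langle k,\nu\rangle|\,b_k=\frac1\pi\int_{\mathbb R}(1-r(z\nu))\,\omega(z\nu)\,\frac{dz}{z^2}>0.$$
For small $a>0$, the polynomial $p=1+au$ thus satisfies $\|p\|_E=p(0)=1$. The real vector $\eta=\nabla p(0)/i$ satisfies $2\theta:=\langle\eta,\nu\rangle>0$. The convex hull $\Sigma$ of the frequencies of $p$ lies in $\{\langle\cdot,\nu\rangle\le0\}$.

If $\langle v,\nu\rangle<0$, then $\xi_0+\varepsilon v\in\operatorname{int}P$ for small $\varepsilon>0$. Otherwise, separating this ray from $\operatorname{int}P$ would give a second supporting hyperplane at $\xi_0$. We can therefore fix $\varepsilon>0$ such that $\xi_1=\xi_0-\varepsilon\theta\nu$ satisfies $\xi_1+\varepsilon\Sigma\subset\operatorname{int}P$.

Let $t=j/\varepsilon$, and let $k_j$ be a lattice point nearest to $t\xi_1$. For large $j$, the polynomial $e^{i\langle k_j,\cdot\rangle}p^j$ belongs to $\mathcal P_t$ and peaks at $0$. Its peak frequency tends to $\xi_1+\varepsilon\eta$, whose scalar product with $\nu$ is $P^*(\nu)+\varepsilon\theta$. So the convex body $Q(x)$ strictly contains $P$, and $\rho_E(x)>1$. ∎

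**Proof for Example 2.3:** Inequality (5.2) on the coordinate segments gives
$$Q(x)\subset\prod_j[-\varrho_\alpha(x_j),\varrho_\alpha(x_j)].$$
For the opposite inclusion it suffices to treat $d=1$, because one can multiply suitable powers of peaking polynomials in the separate variables.

Let $\theta(y)=\arccos(\sin(y/2)/\sin(\alpha/2))$. Then $\cos2k\theta\in\mathcal P_k$ has supremum norm $1$ on $E$, and $2|\theta'|=\varrho_\alpha$. Apply Lemma 5.3 to it and let $k\to\infty$. For small $y$ this gives
$$2|\operatorname{Im}\theta(x-iy)|\le(1+\gamma)Q(x)^*(y).$$
Dividing by $|y|$ and letting first $y\to0^\pm$ and then $\gamma\to0$, we get $\pm\varrho_\alpha(x)\in Q(x)$. This proves (2.7). The variance ratio follows from $\int_{-\alpha}^\alpha dy/\varrho_\alpha(y)=2\pi(1-\cos(\alpha/2))$. ∎

**Proof of Lemma 3.2:** Choose $\eta\in(0,1/3)$ with $\operatorname{supp}H\subset(1-3\eta)Q(x_0)$. Peak frequencies are dense in $Q(x_0)$, so a partition of unity gives a finite decomposition
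$$H(\xi)=\sum_jH_j(\xi-(1-3\eta)\xi_j),\qquad H_j\in C_c^\infty(\eta\operatorname{int}P),$$
in which $\xi_j$ is the peak frequency of some $p_j\in\mathcal P_{t_j}$ with $p_j(x_0)=\|p_j\|_E=1$. Set
$$q_n(x)=\sum_j\Big[r(x)^{\lfloor\eta n/\kappa\rfloor}\,p_j(x_0+x)^{\lfloor(1-3\eta)n/t_j\rfloor}\Big]\;n^{-d}\sum_kH_j(k/n)e^{i\langle k,x\rangle}.$$
This polynomial belongs to $\mathcal P_{(1-\eta)n}$. At $x=u/n$ the $j$-th bracket tends to $e^{i(1-3\eta)\langle\xi_j,u\rangle}$. The last factor is of the form (3.1), so the profile of $q$ is $H$.

For localization it suffices to bound the brackets. Let $\bar B(x_0,a)\subset E$, $\varepsilon=\eta a^2/(4\kappa)$ and $\delta=\delta(\varepsilon)$. If $|x|\le a$, the brackets have modulus at most $1$. If $|x|>a$ and $x\in E-B(x_0,\delta)$, then $x_0+x$ is within $\delta$ of $E$. By (5.1) the power of $p_j$ is then at most $e^{\varepsilon n}$ in modulus, while the power of $r$ is $O(e^{-\varepsilon n})$.

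Finally, as $H\ge0$ increases to the indicator of $\operatorname{int}Q(x_0)$, the cost tends to $|P|/|Q(x_0)|$. ∎

We now turn to the estimators. Extend $X(\cdot)$ by isometry to $L^2(g\,dx)$, and write $\tilde q_j$ for $\tilde q_n^{\,i_j}$. We compare (3.2) with the unobservable statistic
$$\tilde S^{\mathbf i}(\psi)=\sum_j\int\alpha_j(\lambda)\,|X(\tilde q_j(\cdot-\lambda))|^2d\lambda,$$
and we put $\mathbb G^{\mathbf i}=N^{1/2}(\tilde S^{\mathbf i}-\mathbb E_g\tilde S^{\mathbf i})$. Introduce the Hermitian kernels
$$\mathcal A(x,y)=\sum_j\int\alpha_j(\lambda)\,\tilde q_j(x-\lambda)\overline{\tilde q_j(y-\lambda)}\,d\lambda,\qquad\mathcal B(x,y)=\tfrac12\big(\mathcal A(x,y)+\overline{\mathcal A(-x,-y)}\big).$$

Since $g$ is even, $L^2(g\,dx)$ has an orthonormal basis of trigonometric polynomials with real coefficients. Their images under $X$ are independent real standard normal variables. In these variables $\tilde S^{\mathbf i}(\psi)$ is a quadratic form, whose matrix is that of the trace class operator with kernel $\mathcal A$ on $L^2(g\,dx)$. Only the real part of this matrix contributes, and it corresponds to $\mathcal B$. Hence
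$$\mathbb G^{\mathbf i}(\psi)\overset{\mathcal D}=\sum_k\mu_k(Z_k^2-1), \tag{5.8}$$
where the $Z_k$ are independent copies of $Z$ and the $\mu_k$ are the eigenvalues of the kernel $N^{1/2}g(x)^{1/2}\mathcal B(x,y)g(y)^{1/2}$ on $L^2(\mathcal T)$. In particular,
$$\operatorname{Var}\mathbb G^{\mathbf i}(\psi)=2N\iint|\mathcal B|^2g(x)g(y)\le2\int g(x)^2\Big(N\int|\mathcal B(x,y)|^2dy\Big)dx. \tag{5.9}$$
We shall use the standard fact that, for variables of the form (5.8) and for norms of centered Gaussian vectors, the $L^p$ norm is at most $C_p$ times the $L^2$ norm.

Put $\bar\chi_j(x)=(\chi_j(x)+\chi_j(-x))/2$ and $v_{\mathbf i}(x)=\sum_j\bar\chi_j(x)\,c(q^{i_j})$.

**Lemma 5.4.** *For each $m$ there are constants $A_m$, $n_m$ and a sequence $\varepsilon_{m,n}\to0$ ($n\to\infty$) with the following property. For all $n\ge n_m$, all $\mathbf i$, all $g\in\mathcal F_{\mathcal T}$ and all real even $\psi\in H^s$,*
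$$\Big|\mathbb E_g\tilde S^{\mathbf i}(\psi)-\int\psi g\Big|\le A_mn^{-s}\|\psi\|_{H^s}\|g\|, \tag{5.10}$$
$$|\mathcal B(x,y)|\le A_m\|\psi\|_\infty(1+n|x-y|)^{-d-1}, \tag{5.11}$$
$$N\int|\mathcal B(x,y)|^2dy\le(2\pi)^d\psi(x)^2v_{\mathbf i}(x)+\varepsilon_{m,n}\|\psi\|_{H^s}^2. \tag{5.12}$$
*If moreover $\mathbb E_g\Lambda_{i_jj}\le n^{-2d}$ for all $j$, then for every $p<\infty$*
$$\Big\|\sup_{\|\psi\|_\infty\le1}|S_n^{\mathbf i}(\psi)-\tilde S^{\mathbf i}(\psi)|\Big\|_{L^p}\le C_pA_m(1+\|g\|)\,n^{-d}. \tag{5.13}$$

**Proof of Lemma 5.4:** Constants in this proof may depend on $m$. Let $H_j$ be the profile of $q^{i_j}$. Let $F_j$ be the function $u\mapsto\int H_j(\xi)e^{i\langle\xi,u\rangle}d\xi$, normalized in $L^2(\mathbb R^d)$. By dominated convergence, $n^d\Theta_n$ has a positive limit for each taper. Hence, for every $M$,
$$|\tilde q_j(x)|\le C_Mn^{d/2}(1+n|x|)^{-M},\qquad n^{-d/2}\tilde q_j(u/n)\to F_j(u). \tag{5.14}$$
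We have $\|\alpha_j\|_\infty\le2^\ell\|\psi\|_\infty$. Since $\tilde q_j$ is supported in $D_n$, the function $\alpha_j$ is supported in $O_j$ for large $n$. Also, $\|\alpha_j-\chi_j\psi\|_\infty\to0$ uniformly over the unit ball of $H^s$, because this ball is bounded and equicontinuous.

*Proof of (5.10).* Let $B_j$ be convolution with $|\tilde q_j|^2$. Then
$$\mathbb E_g\tilde S^{\mathbf i}(\psi)=\sum_j\int g\,B_j\alpha_j=\int\psi g-\sum_j\int g\,(\mathrm{Id}-B_j)^\ell(\chi_j\psi).$$
By (5.14), the Fourier multiplier of $\mathrm{Id}-B_j$ at $k$ is bounded by $C\min(1,|k|/n)$. Since $\ell\ge s$, its $\ell$-th power is bounded by $C(|k|/n)^s$. This gives (5.10).

*Proof of (5.11).* One of $|x-\lambda|$ and $|y-\lambda|$ is at least $|x-y|/2$. Apply (5.14) to the corresponding factor of $\mathcal A$, and use $\int|\tilde q_j|\le Cn^{-d/2}$ for the other.

*Proof of (5.12).* Let $G_j=|H_j|^2/\int|H_j|^2$. Substitute $\lambda=x-u/n$ in $\mathcal A$. By (5.14) and Plancherel's theorem, for each $z\in\mathbb R^d$,
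$$\mathcal A(x,x+z/n)\to\psi(x)\sum_j\chi_j(x)\int F_j(u)\overline{F_j(u+z)}\,du=\psi(x)\sum_j\chi_j(x)\int G_j(\xi)e^{-i\langle\xi,z\rangle}d\xi.$$
The convergence is uniform in $x$ and over the unit ball of $H^s$. As $\psi$ is even and $G_j$ is real, the same limit holds for $\mathcal B$ with $\bar\chi_j$ in place of $\chi_j$. Using (5.11) for domination, we obtain, with the same uniformity,
$$N\int|\mathcal B(x,y)|^2dy\to(2\pi)^d\psi(x)^2\,|P|\int\Big(\sum_j\bar\chi_j(x)G_j(\xi)\Big)^2d\xi.$$
By convexity, this limit is at most $(2\pi)^d\psi(x)^2v_{\mathbf i}(x)$.

*Proof of (5.13).* Write $\Theta_n^{-1/2}X(q_n^{i_j}(\cdot-\lambda))=Y_j(\lambda)+Y_j'(\lambda)$, where $Y_j(\lambda)=X(\tilde q_j(\cdot-\lambda))$. With norms taken in $L^2(O_j)$, the supremum in (5.13) is at most
$$2^\ell\sum_j\big(2\|Y_j\|\,\|Y_j'\|+\|Y_j'\|^2\big).$$
We have $\mathbb E_g\|Y_j\|^2\le\int g$. Outside $D_n$, $\beta_n$ is bounded below by a positive constant, and $\Theta_n^{-1}\le Cn^d$. Hence $\mathbb E_g\|Y_j'\|^2\le C\,\mathbb E_g\Lambda_{i_jj}\le Cn^{-2d}$. Hölder's inequality and the equivalence of Gaussian moments give (5.13). ∎

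Now fix $m=m(n)\to\infty$ so slowly that, for large $n$,
$$n\ge n_m,\qquad A_m\le\log n,\qquad mJ_m\le\sqrt{\log n},\qquad\varepsilon_{m,n}\le1/m. \tag{5.15}$$
This choice does not involve $E$, $f$ or $\psi$. We write $Y_n=O_*(a_n)$ if $Y_n/a_n$ is bounded in every $L^p$, $p<\infty$, and $Y_n=o_*(a_n)$ if it tends to zero in every such $L^p$.

**Proposition 5.5.** *Let $E$ be admissible, and let $g_n\to f$ in $\mathcal F_E$. Let $\psi_n$ (deterministic) and $\hat\psi_n$ (random) be real even functions in a fixed ball of $H^s$. Assume that $\psi_n\to\psi$ in $L^2$ and that, under $g_n$, $\|\hat\psi_n-\psi_n\|=O_*(n^{-\eta})$ for some $\eta>0$. Put*
$$Y_n=N^{1/2}\Big(S_n(\hat\psi_n)-\int\hat\psi_ng_n\Big),\qquad\sigma^2=2(2\pi)^d\int_\Omega\frac{f^2\psi^2}{\rho_E}.$$
*If $\sigma>0$ and $w\in W_0$, then $\limsup_n\mathbb E_{g_n}w(Y_n+Y_n')\le\mathbb Ew(\sigma Z)$ for any $Y_n'=o_*(1)$.*

**Proof of Proposition 5.5:** Define $Y_n^{\mathbf i}$ like $Y_n$, with $S_n^{\mathbf i}$ in place of $S_n$. Note that $\psi_n\to\psi$ uniformly, because $s>d/2$.

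*Step 1: removing the dependence of the selection on the data.* Let $\mathbf i^*$ be the selection obtained from (3.3) when $\Lambda_{ij}$ is replaced by $\mathbb E_{g_n}\Lambda_{ij}$. It depends on $\tau$ but not on $X$.

Each $\Lambda=\Lambda_{ij}$ is a non negative Gaussian quadratic form. Unless it vanishes almost surely, $\Lambda/\mathbb E\Lambda=\sum_k\omega_kZ_k^2$, with $\omega_k\ge0$ and $\sum\omega_k=1$. By concavity,
$$\sum_k\omega_k\log Z_k^2\le\log(\Lambda/\mathbb E\Lambda)\le\Lambda/\mathbb E\Lambda,$$
so $\mathbb E|\log(\Lambda/\mathbb E\Lambda)|$ is bounded by an absolute constant. Given $X$, the probability that $n^{-\tau}$ separates $\Lambda$ from $\mathbb E\Lambda$ is at most $|\log(\Lambda/\mathbb E\Lambda)|/\log n$. By (5.15),
$$\mathbb P(\hat{\mathbf i}\ne\mathbf i^*)\le C/\sqrt{\log n}. \tag{5.16}$$

*Step 2: the cost of $\mathbf i^*$.* If $q^i$ is localized on $U$, then $|\beta_nq_n^i|\le Cn^{-3d}$ on $U$. Consequently,
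$$\mathbb E_{g_n}\Lambda_{ij}\le Cn^{-5d}=o(n^{-2d-1})\quad\text{whenever }E-O_j\subset U, \tag{5.17}$$
with $C$ independent of $m$ and $j$. In particular, this holds for $i=0$ and all $j$. So for large $n$, (5.13) applies both to $\mathbf 0$ and to $\mathbf i^*$.

Let $x\in\Omega$ and $\gamma>0$. Lemma 3.2 gives a taper of cost less than $1/\rho_E(x)+\gamma$, localized on the open set $E-B(x,\delta)$. This set contains a finite union $U$ of rational balls that covers $E-\bar B(x,\delta/2)$. Hence some $q^i$ in our list is localized on $U$ and has cost less than $1/\rho_E(x)+\gamma$.

For large $n$ we have $i\le m$, and every $O_j$ containing $x$ lies in $B(x,\delta/2)$. By (5.17), $i$ is then a candidate for $i_j^*$, whatever the value of $\tau$. The same argument applies at $-x$. Therefore
$$v_{\mathbf i^*}\le c(q^0)\ \text{ on }\mathcal T,\qquad\limsup_n\sup_\tau v_{\mathbf i^*}(x)\le1/\rho_E(x)\ \text{ on }\Omega. \tag{5.18}$$

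*Step 3: reduction to a quadratic form.* Let $\mathbf i$ be $\mathbf 0$ or $\mathbf i^*$. All bounds below hold conditionally on $\tau$, uniformly in $\tau$. By (5.10), (5.13) and (5.15),
$$Y_n^{\mathbf i}=\mathbb G^{\mathbf i}(\hat\psi_n)+o_*(1).$$
By (5.9) and (5.11),
$$\mathbb G^{\mathbf i}(e_k)=O_*(\log n)\quad\text{uniformly in }k. \tag{5.19}$$
Fix $s'\in(d/2,s)$. The squared norm of the linear form $\mathbb G^{\mathbf i}$ on the even functions of $H^{s'}$ is $\sum_k(1+|k|^2)^{-s'}\mathbb G^{\mathbf i}(e_k)^2=O_*(\log^2n)$. By interpolation, $\|\hat\psi_n-\psi_n\|_{H^{s'}}=O_*(n^{-\eta(1-s'/s)})$. Thus
$$Y_n^{\mathbf i}=\mathbb G^{\mathbf i}(\psi_n)+o_*(1),$$
and this is $O_*(1)$ by (5.9), (5.12) and the bound $v_{\mathbf i}\le c(q^0)$.

Now $Y_n=Y_n^{\mathbf i^*}$ unless $\hat{\mathbf i}\ne\mathbf i^*$ or $|Y_n^{\mathbf i^*}-Y_n^{\mathbf 0}|>\log\log n$. By (5.16) and Markov's inequality, this exceptional event has probability $O((\log\log n)^{-p})$ for every $p$. On the other hand, we always have $|Y_n|\le|Y_n^{\mathbf 0}|+\log\log n$. Hölder's inequality gives
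$$Y_n=\mathbb G^{\mathbf i^*}(\psi_n)+o_*(1). \tag{5.20}$$

*Step 4: asymptotic normality.* Give $\tau$ an arbitrary deterministic value for each $n$. We have $g_n^2\psi_n^2\to f^2\psi^2$ in $L^1$, and $f=0$ almost everywhere outside $\Omega$. So (5.9), (5.12), (5.18) and Fatou's lemma give
$$\limsup_n\operatorname{Var}\mathbb G^{\mathbf i^*}(\psi_n)\le\sigma^2.$$

Next we show that $\max_k|\mu_k|\to0$ in (5.8). Split the kernel according to whether or not both $g_n(x)\le M$ and $g_n(y)\le M$. By (5.11) and Schur's test, the first part has operator norm $O(Mn^{-d/2}\log n)$. By (5.12) and Schur's test for the kernel $N|\mathcal B|^2$, the squared Hilbert–Schmidt norm of the second part is at most $C\|g_n1_{\{g_n>M\}}\|\,\|g_n\|$. This tends to zero as $M\to\infty$, uniformly in $n$.

Hence the cumulants of $\mathbb G^{\mathbf i^*}(\psi_n)$ of order three or more tend to zero. Its moments are bounded, and each of its limit laws is centered normal with variance at most $\sigma^2$.

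Let $w_a(y)=a^{-1}\int_0^aw(|y|+z)\,dz$. This is a continuous majorant of $w$, of polynomial growth and non decreasing in $|y|$. Since the values of $\tau$ were arbitrary,
$$\limsup_n\sup_\tau\mathbb E\big[w_a(\mathbb G^{\mathbf i^*}(\psi_n))\,\big|\,\tau\big]\le\mathbb Ew_a(\sigma Z).$$
Integrate over $\tau$, use (5.20) together with uniform integrability, and let $a\to0$. ∎

**Proof of Theorem 3.3:** The inequality $\ge$ follows from Theorem 2.1(a). If the inequality $\le$ failed, there would be a sequence $g_n\to f$ in $\mathcal F_E$ along which the upper limit of the risk exceeds $\mathbb Ew(\sigma_EZ)$. This contradicts Proposition 5.5 with $\hat\psi_n=\psi_n=\psi$. ∎

**Proof of Theorem 2.1(b):** Fix $R$ and a small $\eta>0$. Since $\sigma_E<\infty$, there is a real even trigonometric polynomial $\psi$ such that
$$\int_\Omega(\psi-D\phi(f))^2(1+f^2/\rho_E)\le\eta^2.$$
Let $\sigma'$ be given by (2.5) with $\psi$ in place of $D\phi(f)$. Then $|\sigma'-\sigma_E|\le C\eta$, so $\sigma'>0$ for small $\eta$.

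Put $R'=R\|D\phi(f)\|+1$. Project the estimator $\phi(f)+S_n(\psi)-\int\psi f$ on the interval with center $\phi(f)$ and half length $R'N^{-1/2}$. For large $n$, this interval contains $\phi(g)$ for every $g$ in the ball defining $\Delta_n(R)$. By (2.4), the loss is then at most $\bar w(N^{1/2}(S_n(\psi)-\int\psi g))$, where
$$\bar w(y)=\min\{w(|y|+(R+1)\eta),\ w(2R')\}.$$
Since $\bar w-\bar w(0)\in W_0$, Theorem 3.3 gives $\limsup_n\Delta_n(R)\le\mathbb E\bar w(\sigma'Z)$. Let $\eta\to0$. As $w$ is continuous almost everywhere, bounded convergence completes the proof. ∎

**Proof of Theorem 4.1:** The densities (5.6) converge to $f$ in $H^s(E)$, uniformly for $|\theta|\le A$. They therefore belong to $\mathcal G$ for large $n$, and the proof of Theorem 2.1(a) gives the lower bound within $\mathcal G$.

For the upper bound, take $g=g_n\to f$ in $L^2$, with $g_n\in\mathcal G$. The norm $\|\hat g-\Pi g\|$ is the supremum of $|S_n^{\mathbf 0}(\psi)-\int\psi g|$ over the functions $\psi$ in the range of $\Pi$ with $\|\psi\|\le1$. These satisfy $\|\psi\|_{H^s}\le CK^s$ and $\|\psi\|_\infty\le CK^{d/2}$. By (5.10), (5.13) and (5.19),
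$$\|\hat g-\Pi g\|=O_*\big((K/n)^{d/2}\log n\big).$$

Let $u=\tilde g-g$. By the definition of $\tilde g$, we have $\|\Pi u\|\le2\|\hat g-\Pi g\|+1/N$. The function $u$ vanishes outside $E$, and $\mathcal Eu$ is bounded in $H^s$. Hence
$$\|u\|^2=\int\Pi u\cdot\mathcal Eu+\int u\cdot(\mathrm{Id}-\Pi)\mathcal Eu\le C\|u\|\big(\|\Pi u\|+K^{-s}\big).$$
By the choice of $\zeta$, it follows that $\|\tilde g-g\|=O_*(n^{-d/4-\eta})$ for some $\eta>0$. Then (4.2) gives
$$\phi_n-\phi(g)=S_n(\psi_{\tilde g})-\int\psi_{\tilde g}\,g+o_*(N^{-1/2}).$$
By (4.1), Proposition 5.5 applies with $\hat\psi_n=\psi_{\tilde g}$, $\psi_n=\psi_{g_n}$ and $\psi=\psi_f$. We conclude as in the proof of Theorem 3.3. ∎

**Proof of Corollary 4.2:** On $E$, the elements of $\mathcal G$ take their values in a fixed compact interval of $(0,\infty)$. Both functionals can therefore be written as $\int_E\varphi(g)$ with $\varphi\in C_c^\infty(\mathbb R)$, and $D\phi(g)=\varphi'(g)$. Taylor's formula gives (4.2) and the second part of (4.1). The first part holds because, for $s>d/2$, composition with a smooth function maps bounded subsets of $H^s$ to bounded subsets. The variances are read from (2.5). ∎
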